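# Entropy criteria for error bounds in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study global error bounds for the sublevel set $[F\preceq_l A]$ of a set-valued map $F$ from a complete metric space into a normed space ordered by a closed convex cone $K$. Ha obtained a linear bound when $K$ has interior points and a single move lowers all points of $F(x)$ at a fixed rate. Under a weaker semicontinuity condition, we prove a criterion that contains this theorem and needs neither of these two assumptions. In particular, if every $m$-point subset of $A$ satisfies a descent condition with constant $\kappa(m)$, where $\kappa$ is nondecreasing, then the distance to the sublevel set is at most $\mathrm e\int_0^r\kappa(N(A,\epsilon))\,d\epsilon$. Here $r$ is the residual and $N(A,\epsilon)$ is a covering number of $A$ modulo $K$. For every compact $A$ and every such $\kappa$, the distance is at least the integral for some map on a suitable metric space. The universal factor $\mathrm e$ cannot be lowered. We estimate $\kappa$ under a directional descent condition, under monotonicity, and by coderivatives of Lipschitz maps.

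**Key Words:** Error bound, set optimization, sublevel set, metric entropy, cone with empty interior, coderivative.

**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 90C31, 46B40

## 1 Introduction

Let $X$ be a complete metric space, $Y$ a normed space, $K\subset Y$ a closed convex cone and $F:X\rightrightarrows Y$. In Kuroiwa's set approach [10], $C\preceq_l A$ means $A\subset C+K$. An error bound at the level $A\subset Y$ estimates the distance to the sublevel set $[F\preceq_l A]:=\{x\in X\mid F(x)\preceq_l A\}$ in terms of the residual
$$g_A(x):=\sup_{a\in A}d(a;F(x)+K).$$
Ha [8, Theorem 3.1] proved that $[F\preceq_l A]\ne\emptyset$ and
$$d(x;[F\preceq_l A])\le g_A(x)\quad\text{for all }x\in X\tag{1}$$
under the following assumptions.

- (H1) $K_0\subset K$ is a set with $d(k_0;Y\setminus K)\ge1$ for all $k_0\in K_0$.
- (H2) $A$ is bounded, and $F$ is $K$-upper semicontinuous with compact values.
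- (H3) Each $x\notin[F\preceq_l A]$ admits $x'\notin[F\preceq_l A]$, $x'\ne x$, with $F(x')+d(x,x')K_0\preceq_l F(x)$.

Condition (H1) forces $\operatorname{int}K\neq\emptyset$, which excludes the positive cones of $\ell^p$ and $L^p_{[0,1]}$ for $p<\infty$. Condition (H3) asks one move to lower every point of $F(x)$ at the same rate.

Slope criteria for these sublevel sets were later given in [9], and related inclusions were studied in [14]. The scalar theory describes linear and nonlinear error bounds through slopes and subdifferentials [1, 2, 5]. When applied to $g_A$, its criteria concern moves that lower the supremum over the whole of $A$. Hölder bounds for infinite systems are also known for semialgebraic data [11].

*Our aim* is to determine what remains of (1) when only finitely many points of $A$ can be handled at a time, at a rate that may deteriorate as their number grows.

The *main results* are as follows (the notions used are defined in Section 2).

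1. We prove an error bound in terms of the descent constants of nets of $A$, assuming only a semicontinuity condition weaker than (H2). It contains (1). If the $m$-point subsets of $A$ have descent constant at most $\kappa(m)$, with $\kappa$ nondecreasing, it gives
$$d(x;[F\preceq_l A])\le \mathrm e\int_0^{g_A(x)}\kappa(N(A,\epsilon))\,d\epsilon .\tag{2}$$

2. For every $Y$, every $K\neq Y$, every compact $A$ and every nondecreasing positive $\kappa$, the worst distance over all admissible $X$ and $F$ is at least the integral in (2). Thus convergence of the integral is necessary and sufficient for all these maps to have a nonempty sublevel set. The factor $\mathrm e$ is the best universal constant.

3. We estimate $\kappa$ in three settings: (H3) in each direction of $K$, without (H1); monotone maps with error bounds at singleton levels; and Lipschitz maps satisfying a coderivative condition. For the positive cone of $\ell^p$ and $N(A,\epsilon)=O(\epsilon^{-\alpha})$ with $\alpha<p$, the first setting gives the sharp Hölder exponent $1-\alpha/p$.

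The *technique* behind (2) is chaining, which goes back to Kolmogorov and takes the form of an entropy integral in the work of Dudley [6] and Pisier [13]. For $F(x)=\{x\}$ on $L^p$, (2) is a form of Pisier's maximal inequality. Randomly shifting a geometric sequence to obtain the factor $\mathrm e$ is a device known from online bidding [4]. We are not aware of an earlier error bound in set optimization that depends on the entropy of the level, or of the matching lower bound.

Section 2 collects notation and known facts. The error bound is proved in Section 3 and its optimality in Section 4. Section 5 gives the estimates of $\kappa$.

## 2 Preliminaries

### 2.1 Sublevel sets and nets

Throughout, $X$, $Y$, $K$ and $F$ are as in the Introduction, $K\ne Y$, and $A\subset Y$ is nonempty. We write $\mathbb B_Y$ for the closed unit ball and $|B|$ for the cardinality of $B$, and we set $d(x;\emptyset)=\infty$. For $B,C\subset Y$ with $B\neq\emptyset$, put
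$$h(B,C):=\sup_{b\in B}d(b;C+K),\qquad g_B(x):=h(B,F(x)),\qquad S(B):=[F\preceq_l B].$$
Since $K+K=K$, we have the triangle inequality
$$h(B,D)\le h(B,C)+h(C,D).\tag{3}$$
The Hiriart-Urruty signed distance satisfies $[\Delta_{-K}(u)]^+=d(u;-K)$. Hence $g_A(x)$ equals the residual $[\sup_{a\in A}\inf_{y\in F(x)}\Delta_{-K}(y-a)]^+$ used in [8].

We work under the following condition.

**(S)** Each set $F(x)+K$ is closed, and $x\mapsto d(y;F(x)+K)$ is lower semicontinuous (l.s.c.) for each $y\in Y$.

Under (S), every $g_B$ is l.s.c. and $S(B)=\{x\mid g_B(x)=0\}$ is closed.

The map $F$ is $K$-upper semicontinuous ($K$-u.s.c.) if, for each $x$ and each open $V\supset F(x)$, we have $F(z)\subset V+K$ for $z$ near $x$. A $K$-u.s.c. map with compact values satisfies (S), as one sees by taking $V=F(x)+\epsilon\operatorname{int}\mathbb B_Y$.

**Definition 2.1.** *An $\epsilon$-net of $A$ is a nonempty set $B\subset A$, finite or not, with $h(A,B)\le\epsilon$. The covering number $N(A,\epsilon)\in\mathbb N\cup\{\infty\}$ is the least cardinality of an $\epsilon$-net.*

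This number does not exceed the usual covering number with centers in $A$. In particular, it is finite for compact $A$.

### 2.2 Descent constants

The following lemma is well known; see [1].

**Lemma 2.2.** *Let $f:X\to[0,\infty]$ be l.s.c. Suppose that each $x$ with $0<f(x)<\infty$ admits $x'\ne x$ with $f(x')+d(x,x')\le f(x)$. Then $d(x;[f=0])\le f(x)$ whenever $f(x)<\infty$.*

*Proof.* Ekeland's principle [7] gives $\bar x$ with $f(\bar x)+d(x,\bar x)\le f(x)$ and $f(\bar x)<f(z)+d(z,\bar x)$ for all $z\ne\bar x$. The hypothesis forces $f(\bar x)=0$. $\square$

**Definition 2.3.** *The descent constant $\kappa_F(B)\in[0,\infty]$ of a nonempty set $B\subset Y$ is the infimum of the $\kappa>0$ such that each $x$ with $0<g_B(x)<\infty$ admits $x'\neq x$ with*
$$\kappa g_B(x')+d(x,x')\le\kappa g_B(x).$$

**Proposition 2.4.** *Under (S), $\kappa_F(B)$ is also the infimum of the $\kappa>0$ such that $d(x;S(B))\le\kappa g_B(x)$ whenever $g_B(x)<\infty$.*

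*Proof.* One inequality is Lemma 2.2 for $f=\kappa g_B$. Conversely, suppose that the bound holds with $\kappa$. If $\kappa'>\kappa$ and $0<g_B(x)<\infty$, some $x'\in S(B)$ satisfies $d(x,x')\le\kappa'g_B(x)$. This is the descent inequality with $\kappa'$. $\square$

### 2.3 Subdifferentials and coderivatives

We denote by $\partial_M$ and $D_M^*$ the Mordukhovich subdifferential and normal coderivative [12]. The next facts are needed only in Section 5.3.

**Proposition 2.5.** *Let $X$ and $Y$ be Asplund spaces.*

*(a) ([1]; see [8, Theorem 2.15].) Let $f:X\to[0,\infty[$ be l.s.c. If $\|x^*\|\ge\tau>0$ whenever $f(x)>0$ and $x^*\in\partial_Mf(x)$, then $\tau d(x;[f=0])\le f(x)$ for all $x$.*

*(b) ([12, Theorem 3.46].) For locally Lipschitz $f_1,\dots,f_m$, each element of $\partial_M(\max_if_i)(x)$ is a convex combination of vectors $x_i^*\in\partial_Mf_i(x)$, one for each active index $i$.*

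*(c) ([12, Theorem 3.38].) Let $F$ be upper semicontinuous with nonempty compact values, let $\varphi$ be convex and Lipschitz, and put $f(x)=\min_{y\in F(x)}\varphi(y)$. Each element of $\partial_Mf(x)$ lies in $D_M^*F(x,y)(y^*)$ for some minimizer $y$ and some $y^*\in\partial\varphi(y)$.*

## 3 A global error bound for the distance to a sublevel set

For $\epsilon>0$, let
$$\lambda(\epsilon):=\inf\{\kappa_F(B)\mid B\text{ is an }\epsilon\text{-net of }A\}.$$
This function is nonincreasing. For a nondecreasing $\kappa:\mathbb N\to[0,\infty]$, we put $\kappa(\infty):=\infty$ and
$$I(r):=\int_0^r\kappa(N(A,\epsilon))\,d\epsilon .$$

**Theorem 3.1.** *Suppose that (S) holds, and let $x\in X$ satisfy $g_A(x)<\infty$.*

*(a) We have*
$$d(x;[F\preceq_lA])\le\mathrm e\int_0^{g_A(x)}\lambda(\epsilon)\,d\epsilon .$$

*(b) We have $\kappa_F(A)=\sup_{\epsilon>0}\lambda(\epsilon)$. Thus a linear global error bound holds if and only if $\lambda$ is bounded, and the best constant is then $\sup\lambda$.*

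*(c) If $\kappa$ is nondecreasing and*
$$\kappa_F(B)\le\kappa(|B|)\quad\text{for every nonempty finite }B\subset A,\tag{4}$$
*then $d(x;[F\preceq_lA])\le\mathrm e\,I(g_A(x))$.*

*In particular, $[F\preceq_lA]\ne\emptyset$ whenever one of these upper bounds is finite.*

**Remark 3.2.** Ha's theorem is the case where the net is $A$ itself. Indeed, (H2) implies (S), and (H1) gives $K_0+\mathbb B_Y\subset K$. For $x,x'$ as in (H3), it follows that
$$F(x)+K+d(x,x')\mathbb B_Y\subset F(x')+K,$$
so $g_A(x')\le[g_A(x)-d(x,x')]^+$. As $g_A(x')>0$, we get $g_A(x')+d(x,x')\le g_A(x)$. Hence $\lambda\le\kappa_F(A)\le1$, and (b) gives (1).

The proof of Theorem 3.1 rests on two propositions.

**Proposition 3.3.** *Suppose that (S) holds. Let $\epsilon_0,\epsilon_1,\dots$ be positive numbers with $\epsilon_0\ge g_A(x)$ and $\epsilon_j\to0$. Then*
$$d(x;S(A))\le\sum_{j\ge1}\lambda(\epsilon_j)\epsilon_{j-1}.$$

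*Proof.* We may assume that the sum is finite. Fix $\eta>0$ and put $x_0=x$. Suppose that $x_{j-1}$ satisfies $g_A(x_{j-1})\le\epsilon_{j-1}$. Choose an $\epsilon_j$-net $B_j$ with
$$\kappa_F(B_j)\epsilon_{j-1}<\lambda(\epsilon_j)\epsilon_{j-1}+\eta2^{-j}.$$
Since $B_j\subset A$, we have $g_{B_j}(x_{j-1})\le\epsilon_{j-1}$. Proposition 2.4 gives $x_j\in S(B_j)$ with
$$d(x_{j-1},x_j)\le\lambda(\epsilon_j)\epsilon_{j-1}+\eta2^{-j}.$$
By (3), $g_A(x_j)\le h(A,B_j)\le\epsilon_j$, so the construction continues.

The sequence $(x_j)$ is Cauchy. Its limit $\bar x$ satisfies $g_A(\bar x)=0$ by lower semicontinuity, so $\bar x\in S(A)$. Summing the steps and letting $\eta\to0$ proves the claim. $\square$

**Proposition 3.4.** *For each $r>0$ there is a positive sequence $\epsilon_j\to0$ with $\epsilon_0\ge r$ and*
$$\sum_{j\ge1}\lambda(\epsilon_j)\epsilon_{j-1}\le\mathrm e\int_0^r\lambda(\epsilon)\,d\epsilon .$$

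*Proof.* For $s\in[0,1]$, put $\epsilon_j(s)=r\mathrm e^{s-j}$. Then $\epsilon_{j-1}(s)=\mathrm e\,\epsilon_j(s)$ and $d\epsilon_j/ds=\epsilon_j$. Therefore
$$\int_0^1\sum_{j\ge1}\lambda(\epsilon_j(s))\epsilon_{j-1}(s)\,ds=\mathrm e\sum_{j\ge1}\int_{r\mathrm e^{-j}}^{r\mathrm e^{1-j}}\lambda(\epsilon)\,d\epsilon=\mathrm e\int_0^r\lambda(\epsilon)\,d\epsilon .$$
For some $s$, the sum does not exceed its mean. $\square$

*Proof of Theorem 3.1.* If $g_A(x)=0$, then $x\in S(A)$ and the distance is zero. Otherwise, (a) follows from the two propositions with $r=g_A(x)$.

Under (4) we have $\lambda(\epsilon)\le\kappa(N(A,\epsilon))$, which gives (c).

For (b), put $\Lambda=\sup\lambda$. Since $A$ is a net of itself, $\Lambda\le\kappa_F(A)$. Suppose that $\Lambda<\infty$, and let $z$ satisfy $0<g_A(z)<\infty$. Proposition 3.3 with $\epsilon_j=\theta^jg_A(z)$, $0<\theta<1$, gives
$$d(z;S(A))\le\frac{\Lambda g_A(z)}{1-\theta}.$$
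Let $\theta\to0$ and apply Proposition 2.4. $\square$

Polynomial growth of $\kappa$ leads to Hölder bounds. Unless stated otherwise, $\mathbb R^q$ carries the Euclidean norm.

**Corollary 3.5.** *Suppose that (S) holds and that (4) holds with $\kappa(m)=cm^{1/p}$. Assume one of the following.*

*(i) $N(A,\epsilon)\le M\epsilon^{-\alpha}$ for $0<\epsilon\le1$.*

*(ii) $Y=\mathbb R^q$, $K\ne\{0\}$, $A\subset R\mathbb B_Y$ and $\alpha=q-1$.*

*(iii) $Y=\mathbb R^q$, all sets $F(x)+K$ are convex, $A\subset R\mathbb B_Y$ and $\alpha=(q-1)/2$.*

*If $0\le\alpha<p$, then*
$$d(x;[F\preceq_lA])\le c'\big(g_A(x)+g_A(x)^{1-\alpha/p}\big)\quad\text{for all }x\in X,$$
*where $c'$ depends only on $c,p,\alpha$ and on $M$ or $R$.*

*Proof.* (i) Integrate in Theorem 3.1(c), using $N(A,\epsilon)\le M$ for $\epsilon\ge1$.

(ii) Fix a unit vector $k\in K$. Split $A$ into $O(\epsilon^{1-q})$ nonempty parts whose projections onto $k^\perp$ have diameter at most $\epsilon/2$. In each part, choose $b$ with $\langle b,k\rangle$ within $\epsilon/2$ of its infimum over that part. Every $a$ in the part then satisfies $d(a;b+\mathbb R_+k)\le\epsilon$. Hence (i) applies.

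(iii) The net property was used in Proposition 3.3 only to obtain $g_A\le\epsilon$ on $S(B)$. When the sets $F(x)+K$ are convex, it suffices for this that $h(A,\operatorname{conv}B)\le\epsilon$. Thus Theorem 3.1(a) holds with such sets $B\subset A$ in place of nets.

By the Bronshtein–Ivanov theorem [3], $\operatorname{cl}\operatorname{conv}A$ is within Hausdorff distance $\epsilon/3$ of a polytope with $O(\epsilon^{(1-q)/2})$ vertices. Move each vertex by at most $2\epsilon/3$ into $\operatorname{conv}A$, and write it as a convex combination of $q+1$ points of $A$. These points form a suitable set $B$. Now integrate as in (i). $\square$

**Remark 3.6.** For each individual map satisfying (S), condition (4) is necessary up to the factor $\mathrm e$ for (2) to hold at all subsets of $A$. Indeed, $N(B,\epsilon)\le|B|$ for finite $B$, so (2) at the level $B$ gives $\kappa_F(B)\le\mathrm e\,\kappa(|B|)$.

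## 4 Optimality of the error bound

The next theorem shows that, under (4), the integral cannot be avoided at any compact level.

**Theorem 4.1.** *Let $A,C\subset Y$ be nonempty compact sets, and let $\kappa:\mathbb N\to\,]0,\infty[$ be nondecreasing. There are a complete metric space $X$, a $K$-u.s.c. map $F:X\rightrightarrows Y$ with nonempty compact values satisfying (4), and $x_0\in X$ with $F(x_0)=C$, such that*
$$d(x;[F\preceq_lA])\ge I(g_A(x))\tag{5}$$
*holds at $x=x_0$. Moreover, for each nonempty finite $B\subset A$ with $h(A,B)<h(A,C)$, (5) holds at some point $x$ with $F(x)=B$.*

*Proof.* **The space.** Put $B_0:=C$. A *chain* is an empty, finite or infinite sequence $x=(B_1,B_2,\dots)$ of nonempty finite subsets of $A$ such that
$$\delta_j:=h(B_j,B_{j-1})>0,\qquad \ell(x):=\sum_j\kappa(|B_j|)\delta_j<\infty .$$
Let $X$ be the set of chains and $x_0$ the empty chain. Write $x|_j$ for the initial segment of $x$ with $j$ terms, and $x\wedge z$ for the longest common initial segment of $x$ and $z$. We equip $X$ with the tree metric
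$$d(x,z):=\ell(x)+\ell(z)-2\ell(x\wedge z).$$

To prove completeness, let $(x^i)$ be a Cauchy sequence. Suppose that all but finitely many $x^i$ extend a finite chain $v$; this holds for $v=x_0$. If no one-term extension of $v$ has the same property, there are arbitrarily large $i,i'$ with $x^i\wedge x^{i'}=v$. Then $d(x^i,v)\le d(x^i,x^{i'})$, so the sequence converges to $v$. Otherwise, pass to that extension and repeat.

If this process never stops, it produces an infinite sequence $x$. It is a chain, since $\ell(x)\le\sup_i\ell(x^i)$. Fix $i$ with $x^i\ne x$. For large $j$, every extension $z$ of $x|_j$ satisfies $d(x^i,z)\ge d(x^i,x|_j)$. Hence $d(x^i,x)\le\liminf_{i'}d(x^i,x^{i'})$, and $x^i\to x$.

**The map.** For a chain $x$, put $r_j:=\sum_{i>j}\delta_i$, so that $r_j\le d(x|_j,x)/\kappa(1)$. If $x$ has $n\ge0$ terms, set $F(x):=B_n$. If $x$ is infinite, set
$$F(x):=\bigcap_{j\ge1}E_j,\qquad E_j:=\{a\in A\mid d(a;B_j+K)\le r_j\}.$$
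The sets $E_j$ are compact, contain $B_j$, and decrease by (3). Thus $F(x)$ is nonempty and compact, and $h(B_j,F(x))\to0$. For every chain, the definition and (3) give
$$h(F(x),B_j)\le r_j\qquad(j\ge0).\tag{6}$$

**Semicontinuity.** Fix $x$ and a finite initial segment $v=x|_j$. Every $z$ sufficiently close to $x$ extends $v$, because otherwise $j\geq1$ and $d(x,z)\ge\kappa(|B_j|)\delta_j$. Applying (6) to $z$ and using (3), we obtain
$$\limsup_{z\to x}h(F(z),F(x))\le \frac{d(v,x)}{\kappa(1)}+h(B_j,F(x)).$$
Take $v=x$ if $x$ is finite, and let $j\to\infty$ otherwise. It follows that $h(F(z),F(x))\to0$ as $z\to x$. Since $F(x)$ is compact, $F$ is $K$-u.s.c.

**Condition (4).** Let $B\subset A$ be nonempty and finite, and let $v=x|_j$. If $h(B,B_j)=0$, then $v\in S(B)$. Otherwise, appending $B$ to $v$ gives a point of $S(B)$ at distance $\kappa(|B|)h(B,B_j)$ from $v$. By (3) and (6), in both cases
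$$d(x;S(B))\le d(x,v)+\kappa(|B|)\big(g_B(x)+r_j\big).$$
Take $v=x$ or let $j\to\infty$. Proposition 2.4 then gives (4).

**The lower bound.** Let $z=(B_1,B_2,\dots)\in S(A)$, and let $r_j$ now refer to $z$. By (3) and (6), $h(A,B_j)\le r_j$. For $j\ge1$, this means that $N(A,\epsilon)\le|B_j|$ whenever $\epsilon>r_j$. Hence, for every initial segment $z|_i$,
$$d(z|_i,z)=\sum_{j>i}\kappa(|B_j|)(r_{j-1}-r_j)\ge I(r_i)\ge I(h(A,B_i)).\tag{7}$$
With $i=0$, this proves (5) at $x_0$.

Finally, let $h(A,B)<h(A,C)$. Then $h(B,C)>0$ by (3), so $x=(B)$ is a chain. If $z\in S(A)$ extends $x$, use (7) with $i=1$. If it does not, then
$$d(x,z)\ge d(x_0,z)\ge I(h(A,C))\ge I(h(A,B)).$$
Thus (5) holds at $x$. $\square$

**Corollary 4.2.** *Let $A$ and $\kappa$ be as in Theorem 4.1. Consider all $K$-u.s.c. maps with nonempty compact values that satisfy (4), on all nonempty complete metric spaces. For every $r>0$,*
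$$I(r)\le\sup\{d(x;[F\preceq_lA])\mid g_A(x)=r\}\le\mathrm e\,I(r),$$
*where the supremum is taken over these maps and their points. All these maps have $[F\preceq_lA]\ne\emptyset$ if and only if $I(1)<\infty$.*

*Proof.* Fix $u\notin K$. The function $t\mapsto h(A,A-tu)$ is continuous and vanishes at $0$. For $t\ge0$ it is at least $t\,d(u;K)-\operatorname{diam}A$. Hence $h(A,C)=r$ for some compact set $C=A-tu$. Now apply Theorems 3.1 and 4.1. Since the integrand is finite and nonincreasing, finiteness of $I(r)$ does not depend on $r>0$. $\square$

**Proposition 4.3.** *The factor $\mathrm e$ in Theorem 3.1 cannot be replaced by a smaller universal constant, even for finite levels in finite-dimensional spaces ordered by the nonnegative orthant.*

*Proof.* Take $Y=\mathbb R^n$ with the maximum norm and unit vectors $u_i$. Let $K=\mathbb R^n_+$, $C=\{0\}$, $\kappa(m)=m+1$, and $A=\{a_1,\dots,a_n\}$ with $a_i=-u_i/i$. If $B$ is $C$ or a nonempty subset of $A$, and $a_i\notin B$, then $d(a_i;B+K)=1/i$. Thus $h(A,C)=1$, and $N(A,\epsilon)=|\{i\le n\mid 1/i>\epsilon\}|$ for $\epsilon<1$. Consequently,
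$$I(1)=1+\sum_{i=1}^n\frac1i\le2+\ln n .$$

Consider the map constructed in Theorem 4.1. All chains are finite, because $\delta_j\ge1/n$. A chain $z\in S(A)$ ends with $A$. Let $m_j$ be the largest $m\ge0$ such that $a_1,\dots,a_m\in B_j$, and put $q_j=(m_j+1)/(m_{j-1}+1)$. The product of the $q_j$ is $n+1$.

If $q_j>1$, then $a_{m_{j-1}+1}\in B_j\setminus B_{j-1}$, and so
$$\kappa(|B_j|)\delta_j\ge q_j\ge\mathrm e\ln q_j.$$
If $q_j\le1$, the inequality $\kappa(|B_j|)\delta_j\ge\mathrm e\ln q_j$ is trivial. Summing gives $d(x_0;S(A))\ge\mathrm e\ln(n+1)$. Divide by $I(1)$ and let $n\to\infty$. $\square$

**Example 4.4.** Let $K=\mathbb R^q_+$ with $q\ge2$, and let $A$ be the unit simplex. For $a,b\in A$, the coordinates of $b-a$ sum to zero, so
$$d(a;b+K)=\|(b-a)^+\|\ge\frac{\|b-a\|}{2\sqrt q}.$$
Hence $N(A,\epsilon)$ has order $\epsilon^{1-q}$ as $\epsilon\to0$. Take $\kappa(m)=m^{1/p}$ in Theorem 4.1. For $p\le q-1$, the sublevel set can be empty. For $p>q-1$, the exponent in Corollary 3.5(ii) cannot be increased.

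## 5 Criteria for descent on finite subsets

Let $P$ be a closed convex cone in a normed space $Z$. Define $\gamma_P(m)\in[0,\infty]$ as the infimum of the $\gamma>0$ such that any $z_1,\dots,z_m\in\mathbb B_Z$ admit $v\in P$ with
$$\|v\|\le\gamma,\qquad v-z_i\in P\quad(i=1,\dots,m).$$
Constants of this kind appear in Wickstead's study of order bounded compact sets [15]. They are bounded in $m$ if $\operatorname{int}P\ne\emptyset$. The choice $v=\max_i|z_i|$ gives $\gamma_P(m)\le m^{1/p}$ for the positive cones of $\ell^p$ and $L^p$, and $\gamma_P(m)\le1$ for that of $c_0$.

### 5.1 Ordering cones with an empty interior

Our first criterion removes (H1).

**Theorem 5.1.** *Let $Y$ be a Banach space. Suppose that (S) holds and that (H3) holds with $K_0=\{k_0\}$ for every unit vector $k_0\in K$. Then, whenever $g_A(x)<\infty$,*
$$d(x;[F\preceq_lA])\le\mathrm e\int_0^{g_A(x)}\gamma_K(N(A,\epsilon))\,d\epsilon .$$
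*If $A$ is compact and $\gamma:=\sup_m\gamma_K(m)<\infty$, then $d(x;[F\preceq_lA])\le\gamma g_A(x)$.*

*Proof.* We first show that
$$k\in K,\quad A+k\subset F(x)+K\quad\Longrightarrow\quad d(x;S(A))\le\|k\|.\tag{8}$$
This is clear for $k=0$. Otherwise, put $k_0=k/\|k\|$ and
$$f(z):=\inf\{t\ge0\mid A+tk_0\subset F(z)+K\}.$$
By (S), the infimum is attained when it is finite, and the sets $[f\le t]=S(A+tk_0)$, $t\ge0$, are closed. Thus $f$ is l.s.c., $[f=0]=S(A)$ and $f(x)\le\|k\|$.

Let $0<f(z)<\infty$, and take $z'$ from (H3). Then
$$A+(f(z)-d(z,z'))k_0\subset F(z')+K.$$
Since $z'\notin S(A)$, the coefficient of $k_0$ is positive. Hence $f(z')+d(z,z')\le f(z)$, and Lemma 2.2 proves (8).

Now fix $x$ and define $\Phi(u):=F(x)-u$ on the complete metric space $K$. This map satisfies (S). Let $B\subset A$ be nonempty and finite, let $u\in K$, and take $\rho>h(B,\Phi(u))$ and $\gamma'>\gamma_K(|B|)$. Choose $y_b\in\Phi(u)+K$ with $\|y_b-b\|\le\rho$ for $b\in B$. There is $v\in K$ with $\|v\|\le\gamma'\rho$ and $v-(y_b-b)\in K$ for all $b\in B$. Then $B\subset\Phi(u+v)+K$. By Proposition 2.4, $\kappa_\Phi(B)\le\gamma_K(|B|)$.

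Finally, (8) says that $d(x;S(A))\le d(0;[\Phi\preceq_lA])$. The residual of $\Phi$ at $0$ is $g_A(x)$. Parts (c) and (b) of Theorem 3.1, applied to $\Phi$, give the two assertions. $\square$

In particular, under these hypotheses, (1) holds for compact levels in $c_0$, although the positive cone has no interior points. In $\ell^p$, the loss of linearity is unavoidable.

**Example 5.2.** Let $X=Y=\ell^p$ with $1\le p<\infty$, let $K$ be the positive cone, and let $F(x)=\{x\}$. The descent hypothesis holds with $x'=x-tk_0$ for small $t>0$. For $\alpha>0$ and the unit vectors $u_n$, take the compact level
$$A=\{0\}\cup\{-n^{-1/\alpha}u_n\mid n\ge1\}.$$
Then $N(A,\epsilon)\le\epsilon^{-\alpha}$ for $\epsilon\le1$, and
$$S(A)=\{x\mid x_n\le-n^{-1/\alpha}\text{ for all }n\}.$$
This set is empty when $\alpha\ge p$. When $\alpha<p$, Theorem 5.1 gives the Hölder exponent $1-\alpha/p$. At $x=-\sum_{n\le m}n^{-1/\alpha}u_n$, we have $g_A(x)=(m+1)^{-1/\alpha}$ and
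$$d(x;S(A))=\Big(\sum_{n>m}n^{-p/\alpha}\Big)^{1/p}\asymp g_A(x)^{1-\alpha/p}\qquad(m\to\infty).$$
Thus both the threshold and the exponent are sharp, even for the identity map of a Hilbert space.

### 5.2 Monotone maps

Section 4 of [8] gives coderivative criteria for singleton levels. For monotone maps, error bounds at such levels already yield bounds at set levels.

**Theorem 5.3.** *Let $X$ be a Banach space and $P\subset X$ a closed convex cone. Suppose that (S) holds and that $F(x+v)\preceq_lF(x)$ for all $x\in X$ and $v\in P$. If $0<\kappa_1<\infty$ and $\kappa_F(\{a\})\le\kappa_1$ for all $a\in A$, then (2) holds with $\kappa(m)=\kappa_1\gamma_P(m)$.*

*Proof.* Let $B\subset A$ be nonempty and finite. Take $\rho>\kappa_1g_B(x)$ and $\gamma'>\gamma_P(|B|)$. For each $b\in B$, choose $x_b\in S(\{b\})$ with $\|x_b-x\|\le\rho$. There is $v\in P$ with $\|v\|\le\gamma'\rho$ and $x+v-x_b\in P$ for all $b\in B$. Monotonicity gives $x+v\in S(B)$. Thus (4) holds by Proposition 2.4, and Theorem 3.1(c) applies. $\square$

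**Example 5.4.** Let $X=\ell^2$, $P=\ell^2_+$, $Y=\mathbb R^2$ and $K=\mathbb R^2_+$. For a sequence $(t_n)$ dense in $[0,1]$, put
$$F(x)=\operatorname{cl}\{(t_n-x_n,\,-t_n-x_n)\mid n\ge1\}.$$
This map is Lipschitz, compact-valued and monotone. If $\rho>d(a;F(x)+K)$, then increasing one suitable coordinate $x_n$ by $\rho$ gives a point of $S(\{a\})$. Hence $\kappa_F(\{a\})\le1$ for every $a$. Theorem 5.3 and Corollary 3.5(ii) give the exponent $1/2$, with one constant for all levels contained in a given ball.

No larger exponent has this property. For $s>0$, let
$$A_s=\{(t-s,-t-s)\mid 0\le t\le1\}.$$
Then $g_{A_s}(0)\le\sqrt2\,s$. If $x\in S(A_s)$, the intervals $\{t\mid |t-t_n|\le x_n-s\}$ must cover $[0,1]$. Here we use $x_n\to0$, which shows that the closure in the definition of $F$ adds no point lying below a point of $A_s$. Therefore
$$\|x\|^2\ge4s\sum_n[x_n-s]^+\ge2s.$$

### 5.3 A criterion in terms of coderivatives

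Let $X$ and $Y$ be Asplund spaces, and put $\varphi_a(y):=d(y-a;-K)$. For $a\notin F(x)+K$, let $\Omega(x,a)$ be the union of the sets $D_M^*F(x,y)(y^*)$ over all minimizers $y$ of $\varphi_a$ on $F(x)$ and all $y^*\in\partial\varphi_a(y)$. Define
$$\tau_m:=\inf\Big\|\sum_{i=1}^mt_ix_i^*\Big\|,$$
where the infimum is taken over $x\in X$, $a_i\in A\setminus(F(x)+K)$, $x_i^*\in\Omega(x,a_i)$, and $t_i\ge0$ with $\sum_it_i=1$. Repetitions are allowed, so $\tau_m$ is nonincreasing.

**Theorem 5.5.** *Suppose that $F$ has nonempty compact values and is locally Lipschitz in the Hausdorff metric. Then (2) holds with $\kappa(m)=1/\tau_m$.*

*In particular, let $X$ be a Hilbert space and $\tau>0$. Suppose that, for every $x$, the elements of $\bigcup_{a\in A\setminus(F(x)+K)}\Omega(x,a)$ have norm at least $\tau$ and pairwise nonnegative inner products. Then (2) holds with $\kappa(m)=\sqrt m/\tau$.*

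*Proof.* Condition (S) holds, and each function $g_{\{a\}}(x)=\min_{y\in F(x)}\varphi_a(y)$ is locally Lipschitz. Let $B\subset A$ have $m$ points, and let $g_B(x)>0$. Every $b$ that is active in $g_B(x)=\max_{b\in B}g_{\{b\}}(x)$ lies outside $F(x)+K$. By Proposition 2.5(b) and (c), all elements of $\partial_Mg_B(x)$ have norm at least $\tau_m$. Propositions 2.5(a) and 2.4 give $\kappa_F(B)\le1/\tau_m$, so Theorem 3.1(c) applies.

In the Hilbert space case,
$$\Big\|\sum_{i=1}^mt_ix_i^*\Big\|^2\ge\tau^2\sum_{i=1}^mt_i^2\ge\frac{\tau^2}{m}.\qquad\square$$

The theorem allows $\tau_m\to0$, in which case the convex hulls of the coderivative sets are not bounded away from the origin. This happens in Example 5.2 with $p=2$ and $\alpha<2$. There $\Omega(x,a)$ consists of the nonnegative unit vector $(x-a)^+/\|(x-a)^+\|$, and $\tau_m=m^{-1/2}$. Theorem 5.5 recovers the sharp exponent $1-\alpha/2$.
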